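\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Est}{\mathrm{Est}}

\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}

\title{The Price of Planning from Scratch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo planners are commonly designed to minimize the simple regret of one move, and are restarted after every move. Simple regrets add up along the play. Over an effective horizon $H$, this approach therefore needs $H^2$ times more samples per move than a planner that keeps what it has learned. We show that in Markov decision processes this factor can be avoided. A planner that sees only the current state, and keeps no samples, history or random seed, can be $\eps$-optimal from every state with $\tO(NH^3/\eps^2)$ simulator calls per move, where $N$ is the number of state-action pairs and $\eps\le1$. This improves the standard bound $\tO(NH^5/\eps^2)$, and is optimal up to logarithms even among planners with unlimited memory. The planner draws a plan conditioned on reaching the current state. A hypercontractive inequality shows that such conditioning takes few samples.

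Against an opponent the factor cannot be avoided. We give perfect-information games with a single unknown probability in which $O(H^3/\eps^2)$ samples per move suffice with re-use, while $\Theta(H^5/\eps^2)$ are needed from scratch.
\end{abstract}

\section{Introduction}

Tolpin and Shimony (2012) argued that Monte Carlo tree search should minimize the simple regret of the move it is about to play. This has become a standard objective for online planning (Feldman and Domshlak 2014). Their argument assumes that a sample serves only the current move. They observed that strong programs violate the assumption by re-using earlier samples, and left re-use to future work. Hay et al.\ (2012) likewise found that accounting for it requires an extension of the theory. The basic question is how much a planner gives up by starting every search from nothing.

What matters in the end is the reward of the whole play. A planner that stores one estimated plan pays for its estimation error once. A planner that starts afresh may waver between two nearly equal plans and pay at every change of mind. The usual remedy is to demand simple regret $\eps/H$ at each move in order to lose $\eps$ overall, which multiplies the number of samples by $H^2$. We show that whether this factor is necessary depends on who moves between the searches. Against nature, the current state is good enough evidence of what earlier searches intended, and forgetting costs only logarithmic factors. An opponent can erase this evidence, and then forgetting can cost the full factor $H^2$.

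After the definitions and related work, we show how to condition a sampling algorithm on an event of probability $\mu$ with an overhead polylogarithmic in $1/\mu$. This leads to the first main result, a minimax-optimal planner that works from scratch (Theorem~\ref{thm:main}). We then evaluate it against lower bounds. Neither a worst-case guarantee on simple regret nor playing the empirically best move achieves its sample cost (Theorems~\ref{thm:first} and~\ref{thm:plugin}). The second main result is the lower bound for games (Theorem~\ref{thm:game}).

\section{Background and Related Work}

A Markov decision process (MDP) has $S$ states, $N$ state-action pairs, rewards $r(s,a)\in[0,1]$, transition laws $P(\cdot|s,a)$, and a discount $\gamma$ with $H=1/(1-\gamma)\ge2$. Everything is known except the transition laws of $d$ designated pairs; the usual setting is $d=N$. A simulator returns an independent \emph{sample} from $P(\cdot|s,a)$ for any requested pair.

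For a function $U$ on states, $PU(s,a)$ and $\sigma_U(s,a)$ are the mean and standard deviation of $U$ at the next state. The value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$. We write
\[
G^\pi f(s)=\IE^\pi_s\sum_{t\ge0}\gamma^tf(s_t,a_t).
\]
For any $U$ and any policy, telescoping gives
\begin{equation}
G^\pi(U-r-\gamma PU)=U-V^\pi .
\label{eq:tel}
\end{equation}
Let $\pi,\pi'$ be stationary, and let $\mathrm{tv}(s)$ be the total variation distance between their action distributions at $s$. Action values lie in $[0,H]$, so (\ref{eq:tel}) with $U=V^{\pi'}$ gives
\begin{equation}
|V^{\pi'}-V^\pi|\le H\,G^\pi\mathrm{tv}.
\label{eq:tv}
\end{equation}
The notation $\tO$ hides powers of $L=\ln(2NH/\eps)$.

\subsection{Simple regret and re-use}

\begin{dfn}
A \textbf{planner with budget $n$} is called at every state of the play, draws at most $n$ samples, and returns an action. A planner \textbf{with re-use} may keep any information between calls. A planner \textbf{from scratch} receives only the current state, and uses new samples and new random bits in each call. The \textbf{loss} of a planner is $\max_s(V^*(s)-V^\pi(s))$, where $\pi$ is the policy it induces.
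\end{dfn}

A planner from scratch induces a stationary randomized policy. This is the criterion of Kearns, Mansour and Ng (2002). Weisz et al.\ (2021) formulate the version with memory.

\begin{dfn}
The \textbf{simple regret} of a call at $s$ is the expectation, over the returned action $a$, of
\[
\Delta(s,a)=V^*(s)-r(s,a)-\gamma PV^*(s,a).
\]
\end{dfn}

By (\ref{eq:tel}), $V^*-V^\pi=G^\pi\Delta$. So the loss is at least the simple regret of the first call. It is at most $\eps$ if every call has simple regret at most $\eps/H$.

With re-use, a budget of $\tO(NH^3/\eps^2)$ gives loss $\eps\le1$: compute a policy before the first move and store it (Sidford et al.\ 2018; see also Azar, Munos and Kappen 2013; Agarwal, Kakade and Yang 2020). These results concern one policy computed from one data set, and do not cover the policy induced by recomputing at each move. From scratch, one can run the same solvers at accuracy $\eps/H$, with budget $\tO(NH^5/\eps^2)$. We know of no better bound. This conversion from per-call accuracy to loss is used by Kearns, Mansour and Ng, and remains in use (Lev-Yehudi and Indelman 2026, Theorem~A.1).

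\subsection{Consistency between searches}

Independent searches would be consistent if they all returned the same policy. This is the goal of replicable reinforcement learning (Karbasi et al.\ 2023; Eaton et al.\ 2023; Hopkins et al.\ 2025). Replicable algorithms share a random seed, and their sample bounds are at least quadratic in $S$. We use no seed and ask for less: successive searches need only agree in distribution, given the current state. Consistency of online search has also been studied under imperfect information (\v{S}ustr et al.\ 2021). There the difficulty arises even with exact computation. In our games it is caused by sampling error alone.

We borrow several tools. Replacing a policy with memory by its conditional action distribution given the state is due to Derman and Strauch (1966). Our probes are a form of the subsampling queries of Blanc (2023), who also uses them for binary search. Lemma~\ref{lem:hyper} follows the two-point inequality and tensorization method of Bonami (1970). Algorithm~\ref{alg:cond} is a pseudo-marginal Metropolis sampler (Andrieu and Roberts 2009), analyzed as in Mengersen and Tweedie (1996). Lemma~\ref{lem:solve} adapts the variance reduction of Sidford et al.\ (2018), the total variance argument of Azar, Munos and Kappen (2013), and the periodic policies of Scherrer and Lesner (2012). The geometric tail bound in Lemma~\ref{lem:family} is an argument of Khas'minskii (1959).

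\section{Planning from Scratch}

A planner at state $s$ could imitate a planner with memory by rejection sampling. It would compute a plan, simulate it for a random time, and use its action if the simulation ends in $s$. Each attempt needs a new data set, and about $S$ attempts are needed on average. Our first step is to let many attempts share their data.

\subsection{Analysis of Sampling from a Pool}

\begin{dfn}
A \textbf{probe} of type $(s,a,m)$ draws a block of $m$ samples of $(s,a)$, applies a $\{0,1\}$-valued test to the block, and reports the result, flipped with probability $1/4$.

A \textbf{trial} is a randomized procedure that returns an action or fails. It may make probes, choosing types and tests adaptively, and may also draw up to $n_d$ direct samples. It has \textbf{probe cost} $n_p$ if it always makes at most $c(s,a,m)$ probes of each type, for fixed numbers satisfying $\sum m\,c(s,a,m)\le n_p$.
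\end{dfn}

\begin{dfn}
For an integer $\ell\ge2$, a \textbf{pool} $D$ has $c(s,a,m)$ cells of each type. Each cell holds $\ell^2$ independent blocks. When the trial is run on the pool, its $i$th probe of a given type uses a uniformly chosen block from the $i$th cell of that type.
\end{dfn}

A pool costs at most $\ell^2n_p$ samples. The next lemma says that a pool is unlikely to inflate the probability of a given event by much, however many probes the trial makes.

\begin{lmm}
\label{lem:hyper}
Suppose that the outcome of a trial lies in a given set with probability $\mu$. Let $\mu(D)$ be the corresponding probability when the trial is run on the pool $D$. Then
\[
\IE\,\mu(D)=\mu,\qquad \|\mu(D)\|_\ell:=\bigl(\IE\,\mu(D)^\ell\bigr)^{1/\ell}\le\mu^{1-1/\ell}.
\]
\end{lmm}

\begin{proof}
Put $p=\ell/(\ell-1)$ and consider one probe with a fixed test. Given its cell, the probe reports $1$ with probability $\hat x$, an average of $\ell^2$ independent variables with values in $\{1/4,3/4\}$. Let $x=\IE\hat x$. We claim that for $f_0,f_1\ge0$,
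\begin{equation}
\|(1-\hat x)f_0+\hat xf_1\|_\ell\le\bigl((1-x)f_0^p+xf_1^p\bigr)^{1/p}.
\label{eq:two}
\end{equation}
Scale so that $(1-x)f_0+xf_1=1$, and put $b=f_1-f_0$. The variable on the left is nonnegative and equals $1+b(\hat x-x)\le e^{b(\hat x-x)}$. By Hoeffding's lemma its norm is at most $\exp(b^2/(32\ell))$.

For the right side, regard $f$ as a probability density with respect to Bernoulli$(x)$. The two distributions are at total variation distance $x(1-x)|b|\ge3|b|/16$. Jensen's and Pinsker's inequalities give
\[
\frac1p\ln\IE f^p\ \ge\ \frac{p-1}{p}\,\IE[f\ln f]\ \ge\ \frac2\ell\Bigl(\frac{3b}{16}\Bigr)^2\ \ge\ \frac{b^2}{32\ell}.
\]
This proves (\ref{eq:two}).

Now fix the trial's own random bits and, for every pair, the sequence of direct samples it would receive. The block choices and flips remain random. The trial becomes a finite binary decision tree. For a node $h$, let $\mu_h(D)$ be the probability of ending in the given set when starting from $h$, and let $\mu_h$ be this probability with fresh blocks. We show that $\IE\mu_h(D)=\mu_h$ and $\|\mu_h(D)\|_\ell\le\mu_h^{1/p}$.

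At a leaf both quantities are $0$ or both are $1$. At an inner node,
\[
\mu_h(D)=(1-\hat x)\mu_{h0}(D)+\hat x\mu_{h1}(D).
\]
Here $\hat x$ depends on one cell, and no node below $h$ uses that cell. The identity for the mean follows by independence. For the norm, fix this cell and apply Minkowski's inequality over the other cells. Then apply (\ref{eq:two}) with $f_i=\mu_{hi}^{1/p}$.

Finally, average over the fixed bits and direct samples, using Minkowski's inequality and the concavity of $t^{1/p}$.
\end{proof}

Rejection sampling on a single pool is biased, because it normalizes by the random number $\mu(D)$. A bias repeated at every move is what we must avoid. Algorithm~\ref{alg:cond} corrects it by favoring pools in proportion to their success rates.

\begin{algorithm}[h]
\caption{Conditioning a trial on success}
\label{alg:cond}
\begin{algorithmic}[1]
\Procedure{Condition}{trial, $\mu_0$, $\eta$}
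\State $\ell\gets\lceil20+2\ln(1/(\eta\mu_0))\rceil$; \ $R\gets\lceil\ell/\mu_0\rceil$; \ $Z\gets0$; \ $a\gets$ any action
\For{$100\ell$ rounds}
\State draw a new pool $D$
\State run the trial $R$ times on $D$, independently given $D$
\State $Z'\gets$ the fraction of runs that did not fail
\State $a'\gets$ the action of a uniformly chosen such run (any action if $Z'=0$)
\State $(Z,a)\gets(Z',a')$ with probability $\min(1,Z'/Z)$, taken as $1$ if $Z=0$
\EndFor
\State \textbf{return} $a$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lmm}
\label{lem:cond}
Let $\mu_0,\eta\in(0,1)$. \textsc{Condition} uses $O(\ell^3n_p+\ell^2n_d/\mu_0)$ samples. Suppose that the trial returns action $a$ with probability $\mu_a$, and that $\mu=\sum_a\mu_a\ge\mu_0$. Then the output is within total variation distance $\eta$ of the distribution $(\mu_a/\mu)_a$.
\end{lmm}

\begin{proof}
The sample count is immediate. The proposals $(Z',a')$ are independent and identically distributed, and $\IE[Z'\mathbf 1\{a'=a\}]=\mu_a$ by Lemma~\ref{lem:hyper}.

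Let $\mu(D)$ be the success probability on $D$. Since $\mu^{-1/\ell}\le e$, Lemma~\ref{lem:hyper} and Markov's inequality give $\Pr[\mu(D)>e^2\mu]\le e^{-\ell}$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. As $6e^2<50$ and $R\mu\ge\ell$,
\[
\delta:=\Pr[Z'>50\mu]\le e^{-\ell}+2^{-50\ell}\le2e^{-\ell}.
\]
Replace every $Z'$ by $\widetilde Z=\min(Z',50\mu)$. This changes the execution with probability at most $100\ell\delta$. Since $Z'\le1$, we have $\IE\widetilde Z\ge\mu-\delta\ge\mu/2$.

Let $Q$ be the law of $(\widetilde Z,a')$, and let $\Pi$ have density $z/\IE\widetilde Z$ with respect to $Q$. The modified chain is reversible with respect to $\Pi$, because $z\min(1,z'/z)$ is symmetric in $z,z'$. From any state it accepts a proposal $z'$ with probability at least $z'/(50\mu)$. Its transition kernel therefore dominates $\Pi/100$, and after $100\ell$ rounds its law is within $e^{-\ell}$ of $\Pi$.

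Truncation lowers the masses $\mu_a$ by at most $\delta$ in total. So the action under $\Pi$ is within $\delta/\mu$ of $(\mu_a/\mu)_a$. The three errors sum to at most $e^{-\ell}(200\ell+1+2/\mu_0)\le\eta$.
\end{proof}

If the initial state is known, any planner that works by probes can now be imitated, instance by instance.

\begin{crl}
\label{crl:imitate}
Fix an initial state $s_0$ and $\eps\in(0,1]$. Put $\eta=\eps/(4H^2)$ and $B=\lceil H\ln(S/\eta^2)\rceil$. Suppose that a planner with re-use accesses the simulator only by probes, with probe cost $n_p$ over its first $B$ moves. Then a planner from scratch with budget $\tO(n_p+SH^3/\eps)$ has the same value at $s_0$, up to $\eps$, in every MDP.
\end{crl}

\begin{proof}
Let $\tau$ be independent of the play, with $\Pr[\tau=t]=\gamma^t/H$ for $t\ge0$. Let $o(s,a)=\Pr[s_\tau=s,a_\tau=a]$ under the given planner, and $o(s)=\sum_ao(s,a)$. The stationary policy $\pi(a|s)=o(s,a)/o(s)$ has the same $o$, since $o$ solves the linear flow equations of $\pi$, whose solution is unique. Hence it has the same value at $s_0$.

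At state $s$, use the following trial. Draw $\tau$ and fail if $\tau\ge B$. Otherwise simulate the planner from $s_0$, using direct samples for the actual transitions. Return $a_\tau$ if $s_\tau=s$, and fail otherwise. Apply \textsc{Condition} with $\mu_0=\eta/S$.

The cutoff removes probability at most $\eta^2/S$. So the output is within $2\eta$ of $\pi(\cdot|s)$ whenever $o(s)\ge2\eta/S$. The remaining states have total mass at most $2\eta$. By (\ref{eq:tv}) the values differ by at most $4\eta H^2=\eps$.
\end{proof}

\subsection{Solving an MDP by Probes}

We next show that probes suffice to solve an MDP at the minimax rate. Besides a plan, the solver returns a \emph{critic}: a nonnegative cost that measures the loss of every policy. The critic will let us dispense with a known initial state.

\begin{lmm}
\label{lem:solve}
For $\zeta,\delta\in(0,1)$ there is a procedure \textsc{Solve} that uses only probes and has probe cost
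\[
O\Bigl(\frac{dH^3}{\zeta^2}\ln^3\frac{2NH}{\zeta\delta}\Bigr).
\]
It returns a periodic policy $\pi$, the plan, and a function $g(s,a)\ge0$, the critic. With probability at least $1-\delta$ the output is \textbf{good}, meaning that
\begin{enumerate}
\item[(a)] $V^*-V^\pi\le8\zeta$ from every state and every phase of the period;
\item[(b)] $|G^\rho g-(V^*-V^\rho)|\le4\zeta$ for every policy $\rho$ and every state.
\end{enumerate}
\end{lmm}

\begin{proof}
\emph{Estimates.} For $\|U\|_\infty\le3H$, compute an estimate $\Est_mU(s,a)$ of $PU(s,a)$ by bisecting $[-3H,3H]$ down to length $\xi=\zeta/(32H)$. At each midpoint $t$, repeat the probe that tests whether the mean of $U$ over a block of $m$ samples exceeds $t$, and follow the majority.

If $|t-PU|>2\sigma_U/\sqrt m$, Chebyshev's inequality shows that the test gives the side of $t$ on which $PU$ lies with probability at least $3/4$. The probe then does so with probability at least $5/8$. With $O(\ln(2NH/(\zeta\delta)))$ repetitions, all such majorities in the procedure below are correct with probability at least $1-\delta$. Assume this from now on. Then
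\begin{equation}
|\Est_mU-PU|\le2\sigma_U/\sqrt m+\xi .
\label{eq:est}
\end{equation}
For known pairs, use the exact mean.

\emph{Total variance.} Write $\sigma_*=\sigma_{V^*}$. Since $V^*-\gamma PV^*=r+\Delta\ge0$ and $0\le V^*\le H$,
\[
\gamma\sigma_*^2\le\gamma P(V^{*2})-(\gamma PV^*)^2\le\gamma P(V^{*2})-V^{*2}+2H(r+\Delta).
\]
Apply $G^\rho$. The first two terms on the right telescope to $-V^{*2}$, and $G^\rho(r+\Delta)=V^*$. Thus $G^\rho(\gamma\sigma_*^2)\le2H^2$. By Cauchy--Schwarz, for every policy $\rho$,
\begin{equation}
G^\rho(\gamma\sigma_*)\le\sqrt2\,H^{3/2}.
\label{eq:var}
\end{equation}

\emph{Epochs.} Put $M=\lceil512H^3/\zeta^2\rceil$, $m=\lceil(48H)^2\rceil$ and $T=\lceil3H\rceil$. An epoch starts from $V_0$ with $\|V_0-V^*\|_\infty\le u$, where $\zeta\le u\le H$. It computes $\Est_MV_0$ once, and for $t=1,\dots,T$ sets
\[
Q_t=r+\gamma\bigl(\Est_MV_0+\Est_m(V_{t-1}-V_0)\bigr),\qquad V_t(s)=\max_aQ_t(s,a).
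\]
Let $e_t=Q_t-r-\gamma PV_{t-1}$. We have $\sigma_{V_0}\le\sigma_*+u$. As long as $\|V_{t-1}-V^*\|_\infty\le2u$, (\ref{eq:est}) gives
\[
|e_t|\le\frac{2\gamma\sigma_*}{\sqrt M}+\frac{2u}{\sqrt M}+\frac{6u}{\sqrt m}+2\xi\ \le\ w:=\frac{2\gamma\sigma_*}{\sqrt M}+\frac u{4H}.
\]
Let $W=\max_\rho G^\rho w$. Then $W\ge w+\gamma PW$, and (\ref{eq:var}) gives $W\le\zeta/8+u/4\le3u/8$. Induction on $t$ yields
\[
|V_t-V^*|\le W+\gamma^tu.
\]
This is at most $2u$ throughout, and at most $u/2$ for $t=T$, since $\gamma^T\le e^{-3}$.

Start with $V_0=0$ and $u=H$. After each epoch replace $V_0$ by $V_T$ and $u$ by $\max(u/2,\zeta)$. Stop after the first epoch run with $u=\zeta$. The stated probe cost follows, because $M+Tm=O(H^3/\zeta^2)$. The rest of the proof refers to the last epoch.

\emph{Plan.} Act greedily with respect to $Q_T,Q_{T-1},\dots,Q_1$ in turn, and repeat. At an action greedy for $Q_t$,
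\[
V^*-V_t=\Delta-e_t+\gamma P(V^*-V_{t-1}).
\]
Unroll this identity down to $V_0$. From any phase, the expected discounted sum of $\Delta$ until the end of the period is at most $2\zeta+3\zeta/8+\zeta\le3.5\zeta$. Adding the later periods gives $G^\pi\Delta\le3.5\zeta\,(1+1/(1-e^{-3}))\le8\zeta$. This is (a).

\emph{Critic.} Put $g=\frac1T\sum_{t=1}^T(V_t-Q_t)\ge0$ and $\overline V=\frac1T\sum_{t=0}^{T-1}V_t$. Then
\[
g=(\overline V-r-\gamma P\overline V)+\frac{V_T-V_0}T-\frac1T\sum_{t=1}^Te_t .
\]
By (\ref{eq:tel}), $G^\rho g$ differs from $V^*-V^\rho$ by at most $2\zeta+\zeta/2+3\zeta/8\le4\zeta$. This is (b).
\end{proof}

\subsection{Planning from Every State}

Imitating a plan that starts in a uniformly random state controls only the average of the loss over initial states. To control the maximum, we preserve an exponential moment of the loss. We do so by letting the simulated play branch wherever a critic charges it.

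\begin{dfn}
Put $\lambda=1/(96\zeta)$. A \textbf{family} starts with one walker at a uniformly random state. Each walker receives a plan from a new run of \textsc{Solve}, and a critic $g$ from another, independent run. In state $s$ it takes the action $a$ of its plan; this is a \textbf{visit} to $(s,a)$. It then dies with probability $1-\gamma$. Otherwise it moves to $s'\sim P(\cdot|s,a)$ and, with probability $\min(1,\lambda g(s,a))$, gives birth to a new walker at $s'$. Walkers are simulated one at a time, in order of birth.

In the \textbf{ideal family}, every run of \textsc{Solve} is conditioned on being good.
\end{dfn}

Let $y(s,a)$ be the expected number of visits to $(s,a)$ in the ideal family, and let $y(s)=\sum_ay(s,a)$. The first visit alone gives $y(s)\ge1/S$. Define the stationary policy $\bar\pi(a|s)=y(s,a)/y(s)$.

\begin{lmm}
\label{lem:family}
The ideal family has more than $i$ walkers with probability at most $2^{-i}$. The loss of $\bar\pi$ is at most $196\,\zeta\log_2(2S)$.
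\end{lmm}

\begin{proof}
For any good plan $\pi$ and good critic $g$, Lemma~\ref{lem:solve} gives $\lambda G^\pi g\le12\lambda\zeta=1/8$ from every state and phase. In particular, $\lambda g(s,a)\le1/8$ at every pair that a good plan can visit.

From any point of its life, a walker thus has at most $1/8$ further children in expectation. Applying the Markov property at successive births, its number of children $X$ satisfies $\Pr[X\ge j]\le8^{-j}$. Hence $\IE4^X\le7/4$, also conditionally on all earlier walkers. If there are more than $i$ walkers, the first $i$ have at least $i$ children together. By Markov's inequality this has probability at most $(7/16)^i\le2^{-i}$. Each walker makes $H$ visits in expectation, so $\sum_sy(s)\le2H$.

Let $\bar g$ be the mean of the critic, conditioned on the run being good. A walker's critic is independent of its existence, its starting state and its trajectory. Counting first visits, moves and births therefore gives
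\[
y(s')=\frac1S+\gamma\sum_{s,a}y(s)\,\bar\pi(a|s)\bigl(1+\lambda\bar g(s,a)\bigr)P(s'|s,a).
\]
Iterate this equation, drop the nonnegative remainder, and sum over $s'$:
\[
2H\ \ge\ \frac1S\sum_s\sum_{t\ge0}\gamma^t\,\IE_s^{\bar\pi}\prod_{i<t}\bigl(1+\lambda\bar g(s_i,a_i)\bigr).
\]
Let $\tau$ be independent of the play, with $\Pr[\tau=t]=\gamma^t/H$. Since $1+x\ge2^x$ on $[0,1]$, every state $s$ satisfies
\[
\IE_s^{\bar\pi}\,2^{\lambda\sum_{i<\tau}\bar g(s_i,a_i)}\le2S .
\]
The exponent has mean $\lambda\gamma G^{\bar\pi}\bar g(s)$. Jensen's inequality and $\gamma\ge1/2$ give $G^{\bar\pi}\bar g\le192\,\zeta\log_2(2S)$. Averaging (b) over good critics gives $V^*-V^{\bar\pi}\le G^{\bar\pi}\bar g+4\zeta$, which completes the proof.
\end{proof}

The policy $\bar\pi$ depends on the true MDP but on no particular data set. Independent searches can therefore all sample from it.

\begin{dfn}
Given $\eps$, let $C$ be a large absolute constant and put
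\[
\zeta=\frac{\eps}{400\log_2(2S)},\quad \eta=\frac\eps{4H^2},\quad \Lambda=\lceil CL\rceil,\quad\delta=e^{-\Lambda},\quad B=\lceil H\Lambda\rceil .
\]
At state $s$, the \textbf{conditioned planner} calls \textsc{Condition} with $\mu_0=1/(2S\Lambda B)$, accuracy $\eta$, and the following trial.
\begin{enumerate}
\item Simulate a family, using direct samples for the walkers' moves. Fail as soon as there would be more than $\Lambda$ walkers, or more than $B$ visits by one walker.
\item Pad the list of visits with blanks to length $\Lambda B$, and choose an entry uniformly. Return $a$ if the entry is a visit to $(s,a)$, and fail otherwise.
\end{enumerate}
\end{dfn}

\begin{thm}
\label{thm:main}
For every MDP and every $\eps\in(0,1]$, the conditioned planner works from scratch and has loss at most $\eps$. Its budget is
\[
O\Bigl(\frac{dH^3}{\eps^2}L^9+SH^2L^6\Bigr)=\tO\Bigl(\frac{NH^3}{\eps^2}\Bigr),
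\]
and its running time is polynomial in $N$, $H$ and $1/\eps$.
\end{thm}

\begin{proof}
Let $\mu_a$ be the probability that the trial returns $a$. Then $\Lambda B\mu_a$ is the expected number of visits to $(s,a)$, counted as zero when step~1 fails. We compare it with $y(s,a)$.

The first $2\Lambda$ runs of \textsc{Solve} can be coupled with those of the ideal family so that they all agree with probability at least $1-2\Lambda e^{-\Lambda}$. The ideal family violates a cap with probability at most $2^{-\Lambda}+\Lambda e^{-\Lambda}$.

A walker's number of visits has second moment at most $2H^2$, and is independent of whether the walker is born. By Minkowski's inequality and Lemma~\ref{lem:family}, the total number of visits in the ideal family has $2$-norm at most $\sqrt2H\sum_{i\ge0}2^{-i/2}\le5H$. Using Cauchy--Schwarz for the visits lost to the caps,
\[
\sum_a|\Lambda B\mu_a-y(s,a)|\le4\Lambda^2Be^{-\Lambda}+5H\sqrt{2^{-\Lambda}+\Lambda e^{-\Lambda}}\le\frac\eta S,
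\]
where the last inequality holds for $C$ large enough.

Since $y(s)\ge1/S$, it follows that $\mu=\sum_a\mu_a\ge\mu_0$, and that $(\mu_a/\mu)_a$ is within $\eta$ of $\bar\pi(\cdot|s)$. By Lemma~\ref{lem:cond}, the induced policy is within $2\eta$ of $\bar\pi$ at every state. By (\ref{eq:tv}) and Lemma~\ref{lem:family}, its loss is at most $196\,\zeta\log_2(2S)+2\eta H^2\le\eps$.

The trial makes at most $2\Lambda$ calls to \textsc{Solve}, so $n_p=O(dH^3L^6/\eps^2)$. Also $n_d\le\Lambda B=O(HL^2)$ and $\ell=O(L)$. Lemma~\ref{lem:cond} gives the budget. There are polynomially many runs of the trial, and each takes polynomial time.
\end{proof}

\section{Evaluation by Lower Bounds}

The lower bounds use a gadget of Azar, Munos and Kappen (2013). A \emph{coin} is an action that pays $1$ and stays in place with probability $p$. Otherwise it moves to an absorbing state with reward $0$. Its value is $v=1/(1-\gamma p)$.

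Let $H\ge6$, and let two coins have values $v,v'\in[H/3,2H/3]$. Then $p'\ge1/2$, $1-p'\ge1/(2H)$ and $|p-p'|\le11|v-v'|/H^2$. The Kullback--Leibler divergence between one sample of each is thus at most
\begin{equation}
\frac{(p-p')^2}{p'(1-p')}\le\frac{500(v-v')^2}{H^3}.
\label{eq:kl}
\end{equation}
If two instances differ only in one coin, the chain rule multiplies this bound by the expected number of samples of that coin in the first instance.

\subsection{Simple regret of the first move}

The standard argument for best-arm identification shows that a single move already needs the full budget.

\begin{thm}
\label{thm:first}
Let $H\ge6$, $0<\eps\le1/12$ and $d\ge1$. There is a class of MDPs with $d+4$ pairs, $d$ of them unknown, such that a first move with simple regret at most $\eps$ throughout the class requires $n\ge10^{-5}dH^3/\eps^2$.
\end{thm}

\begin{proof}
The initial state has two moves, both with reward $0$. One leads to a known coin of value $H/2+6\eps$. The other leads to a state whose $d$ actions are unknown coins. In instance $0$ all these coins have value $H/2$. In instance $i$, coin $i$ has value $H/2+12\eps$ instead.

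The wrong first move has $\Delta=6\gamma\eps\ge5\eps$, so its probability is at most $1/5$. Choose a coin $i$ that is sampled at most $n/d$ times in expectation in instance $0$. The correct moves in instances $0$ and $i$ differ. Pinsker's inequality and (\ref{eq:kl}) give $(n/d)\cdot500(12\eps)^2/H^3\ge2(3/5)^2$.
\end{proof}

Theorem~\ref{thm:main}, together with Theorem~\ref{thm:first} at accuracies $\eps$ and $\eps/H$, gives the following.

\begin{crl}
\label{crl:minimax}
For MDPs with $N\ge5$ pairs, $H\ge6$ and $\eps\le1/12$, the least budget that guarantees loss $\eps$ is $\widetilde\Theta(NH^3/\eps^2)$, both with re-use and from scratch. Guaranteeing simple regret $\eps/H$ at every call requires $\Omega(NH^5/\eps^2)$.
\end{crl}

\subsection{Playing the empirically best move}

One might hope that the usual planner already attains the better rate. The \emph{plug-in planner} spends its samples on the unknown pairs, solves the empirical MDP exactly, and plays an action that is optimal in it.

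\begin{thm}
\label{thm:plugin}
For $H\ge6$ and all sufficiently large $n$, there is an MDP with three states and one unknown pair on which the plug-in planner, run from scratch, has loss at least $H^{5/2}/(140\sqrt n)$.
\end{thm}

\begin{proof}
Put $c=H^{3/2}/(10\sqrt n)\le1$. The states are $s_1$, $s_2$ and the absorbing state. In $s_1$ and $s_2$, the action \emph{stay} is a coin of value $H/2$, so that $\gamma p=1-2/H$. Only the coin at $s_1$ is unknown. The action \emph{switch} pays $1-c$. It leads to the other of the two states with probability $p$, and otherwise to the absorbing state. Staying is optimal, and switching has $\Delta=c$.

Let $\hat v$ be the empirical value of the unknown coin. If $\hat v<H/2-c$, staying at $s_1$ forever looks worse than switching once, so the planner switches at $s_1$. Similarly, it switches at $s_2$ if $\hat v>H/2+2c$.

By the central limit theorem and the delta method, $\hat v$ is asymptotically normal with mean $H/2$ and standard deviation $H^{3/2}\sqrt{1-2/H}/(4\sqrt n)\ge2c$. For large $n$ both events therefore have probability at least $1/7$. The loss is at least $(c/7)\sum_t(\gamma p)^t=cH/14$.
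\end{proof}

In this example a stored plug-in policy switches at most once, and loses at most $c$.

\subsection{Adversarial games}

In a turn-based game, some states belong to a minimizing opponent who knows the transition laws. Now $V^*$ is the minimax value, and $V^\pi$ is the value of the planner against a best response. The loss is defined as before. Simple regret $\eps/H$ at every call still implies loss at most $\eps$, since $\Delta\le0$ at the opponent's states.

The construction below is a money pump (Davidson, McKinsey and Suppes 1955). The opponent repeatedly buys the planner's asset and makes it choose a new one, at prices that the opponent sets. The state does not record which asset was just sold.

\begin{thm}
\label{thm:game}
Let $H\ge200$, $0<\eps\le1/10$ and $d\ge1$. There is a class of turn-based games with $d$ unknown pairs and at most $H^d+2d+3$ states, with the following properties.
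\begin{enumerate}
\item[(a)] Loss $\eps$ is achieved with budget $O(dH^3\ln(2d)/\eps^2)$ with re-use, and with budget $O(dH^5\ln(2d)/\eps^2)$ from scratch.
\item[(b)] Every planner from scratch with loss at most $\eps$ throughout the class has budget $\Omega(dH^5/\eps^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The games.} We state rewards relative to $1/2$ and values relative to $H/2$. An instance is a point $z\in[-3\eps,3\eps]^d$. Put $\theta_0=-3\eps$ and $\theta_i=\theta_0+z_i\le0$. For $i=0,\dots,d$, state $c_i$ has a single action, a coin of relative value $\theta_i/\gamma^2$. The coins with $i\ge1$ are unknown.

Put $\kappa=21\eps/H$. A \emph{menu} is a vector $q=(q_0,\dots,q_d)$ with $q_0=0$, whose other entries are multiples of $\kappa$ in $[-5\eps,5\eps]$. There are at most $H^d$ menus. The remaining states are as follows.
\begin{itemize}
\item Each menu $q$ is a state of the planner. It chooses $j\in\{0,\dots,d\}$, receives $-q_j$, and moves to $h_j$.
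\item Each $h_i$ is a state of the opponent. It moves either to $c_i$ with reward $0$, or to any menu $q$ with reward $\gamma q_i$.
\end{itemize}
All actual rewards lie in $[0,1]$, and all actual coin values lie in $[H/3,2H/3]$.

\emph{Upper bounds.} Sample each unknown coin $m$ times, and clip its estimated value to $[H/3,2H/3]$. In this range $|\hat v-v|\le H^2|\hat p-p|$ and $1-p\le3/H$. By Bernstein's inequality,
\[
\IE\max_i|\hat v_i-v_i|=O\Bigl(\sqrt{H^3\ln(2d)/m}+H^2\ln(2d)/m\Bigr).
\]
No decisions follow a coin. So a stored optimal strategy of the estimated game loses at most $2\max_i|\hat v_i-v_i|$. This gives the first bound in (a). Running the same procedure with accuracy $\eps/H$ at every call gives the second.

\emph{The planner must follow one valuation.} Fix a planner from scratch with budget $n$ and loss at most $\eps$. Let $U$ be its relative value against a best response, and put $\phi_i=\gamma U(h_i)$. The opponent faces an MDP, so
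\begin{equation}
\phi_i=\min\Bigl\{\theta_i,\ \gamma^2\min_q\bigl(q_i+U(q)\bigr)\Bigr\},\qquad U(q)=\sum_j\pi(j|q)(\phi_j-q_j).
\label{eq:game}
\end{equation}
For optimal play, the sum is replaced by a maximum over $j$. The solution is then $\phi_i=\theta_i$, because $\gamma^2\theta_i\ge\theta_i$. Hence our planner has $\theta_i-\eps\le\phi_i\le\theta_i$, and $|\phi_i|\le7\eps$.

Since $\gamma^{-2}-1\le3/H$, (\ref{eq:game}) gives $U(q)\ge\phi_i/\gamma^2-q_i\ge\phi_i-q_i-\kappa$ for all $i$ and $q$. Put $\psi_i(z)=\phi_i-\phi_0$, so that $\psi_0=0$ and $|\psi_i(z)-z_i|\le\eps$ for $i\ge1$. We have shown that at every menu
\begin{equation}
\sum_j\pi(j|q)\Bigl[\max_i(\psi_i-q_i)-(\psi_j-q_j)\Bigr]\le\kappa .
\label{eq:choice}
\end{equation}
Thus the planner's valuation $\psi(z)$ may be wrong by $\eps$, but each call must respect it to within $\kappa$. The map $\psi$ is continuous, because $\pi(j|q)$ is a polynomial in the coin probabilities.

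\emph{This yields a test.} Let $q(z)$ be the menu with $\psi_i(z)+4\kappa\le q_i<\psi_i(z)+5\kappa$ for all $i\ge1$. It exists because $|\psi_i|\le4\eps$ and $5\kappa\le\eps$. Let $n_i(z)$ be the expected number of samples of coin $i$ in a call at $q(z)$ in instance $z$. Then $\sum_in_i(z)\le n$.

By (\ref{eq:choice}), this call returns $0$ with probability at least $3/4$. Suppose that $z'$ differs from $z$ only in coordinate $i$, and that $\psi_i(z')\ge\psi_i(z)+9\kappa$. By (\ref{eq:choice}) in instance $z'$, a call at the same menu $q(z)$ returns $0$ with probability at most $1/4$. Pinsker's inequality and (\ref{eq:kl}) give $500\,n_i(z)(z_i-z_i')^2/(\gamma^4H^3)\ge1/2$. Since $H\ge200$,
\begin{equation}
\sqrt{n_i(z)}\ge\frac{H^{3/2}}{32|z_i-z_i'|}.
\label{eq:test}
\end{equation}

\emph{Averaging over instances.} Fix all coordinates except $z_i=t$, and put $K=\lfloor\eps/(9\kappa)\rfloor=\lfloor H/189\rfloor\ge1$. For $k=0,\dots,K$, let $t_k$ be the least $t$ at which $\psi_i=9k\kappa$. By continuity and $|\psi_i-t|\le\eps$, these points exist and satisfy $-\eps\le t_0<\dots<t_K\le2\eps$. Put $t_{-1}=-3\eps$ and $b_k=t_k-t_{k-1}$. Then $b_0\ge2\eps$ and $b_K\le3\eps$.

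For $0\le k<K$ and $t\in[t_{k-1},t_k)$ we have $\psi_i<9k\kappa$. So (\ref{eq:test}) applies with $z_i'=t_{k+1}$. Integrating, and using $b_k+b_{k+1}\ge2\sqrt{b_kb_{k+1}}$,
\[
\frac{32}{H^{3/2}}\int_{-3\eps}^{3\eps}\sqrt{n_i}\,dt\ \ge\ \sum_{k=0}^{K-1}\ln\frac{b_k+b_{k+1}}{b_{k+1}}\ \ge\ K\ln2+\frac12\ln\frac{b_0}{b_K}\ \ge\ \frac K3 .
\]
By Jensen's inequality, the mean of $n_i$ along every such line is at least $K^2H^3/(576\eps)^2$. The same bound holds for its mean over the cube. Summing over $i$ gives
\[
n\ge\frac{dK^2H^3}{(576\eps)^2}=\Omega\Bigl(\frac{dH^5}{\eps^2}\Bigr).\qedhere
\]
\end{proof}

For $d=1$ these games have $O(H)$ states and pairs, and planning from scratch costs $\Theta(H^5/\eps^2)$. By Theorem~\ref{thm:main}, every MDP of the same size with one unknown pair costs only $\tO(H^3/\eps^2)$. In particular, the rate of Corollary~\ref{crl:minimax} does not hold for planning from scratch in games.

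\section{Conclusion and Future Work}

The worst-case worth of re-use differs sharply between the two settings for which Monte Carlo search is used. In MDPs it is at most polylogarithmic, although the plug-in planner can lose a factor $H^2$ in samples when it is restarted. The loss comes from inconsistency between searches, and conditioning on the current state removes it. In games the factor $H^2$ can be unavoidable. On the games of Theorem~\ref{thm:game}, driving the simple regret of each move down to $\eps/H$ is optimal up to a factor $O(\ln(2d))$ among planners from scratch.

The conditioned planner establishes a rate and is not intended for practical use; we have not optimized its constants or the ninth power of the logarithm. It also samples at arbitrary states, whereas tree search samples only forward from the current one. We do not know whether forward sampling can achieve the same rate, or whether the rate extends to $\eps>1$.

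For games, our construction has size exponential in $d$, and the minimax budget as a function of $N$ alone remains open. The lower bound also uses the fact that the planner does not see earlier moves. It would be useful to know how much of the factor $H^2$ remains for a planner that keeps the record of the game but discards its samples.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Agarwal, A.; Kakade, S.; and Yang, L. F. 2020. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{COLT}.
\item Andrieu, C., and Roberts, G. O. 2009. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics} 37.
\item Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91.
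\item Blanc, G. 2023. Subsampling suffices for adaptive data analysis. In \emph{STOC}. arXiv:2302.08661.
\item Bonami, A. 1970. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier} 20.
\item Davidson, D.; McKinsey, J. C. C.; and Suppes, P. 1955. Outlines of a formal theory of value, I. \emph{Philosophy of Science} 22.
\item Derman, C., and Strauch, R. E. 1966. A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37.
\item Eaton, E.; Hussing, M.; Kearns, M.; and Sorrell, J. 2023. Replicable reinforcement learning. arXiv:2305.15284.
\item Feldman, Z., and Domshlak, C. 2014. Simple regret optimization in online planning for Markov decision processes. \emph{JAIR} 51.
\item Hay, N.; Russell, S.; Tolpin, D.; and Shimony, S. E. 2012. Selecting computations: theory and applications. In \emph{UAI}. arXiv:1207.5879.
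\item Hopkins, M.; Liu, S.; Ye, C.; and Yoshida, Y. 2025. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926.
\item Karbasi, A.; Velegkas, G.; Yang, L. F.; and Zhou, F. 2023. Replicability in reinforcement learning. arXiv:2305.19562.
\item Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49.
\item Khas'minskii, R. Z. 1959. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory of Probability and Its Applications} 4.
\item Lev-Yehudi, I., and Indelman, V. 2026. Graph sparse sampling: breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359.
\item Mengersen, K. L., and Tweedie, R. L. 1996. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics} 24.
\item Scherrer, B., and Lesner, B. 2012. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In \emph{NIPS}.
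\item Sidford, A.; Wang, M.; Wu, X.; Yang, L. F.; and Ye, Y. 2018. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
\item \v{S}ustr, M.; Schmid, M.; Morav\v{c}\'ik, M.; Burch, N.; Lanctot, M.; and Bowling, M. 2021. Sound algorithms in imperfect information games. In \emph{AAMAS}.
\item Tolpin, D., and Shimony, S. E. 2012. MCTS based on simple regret. In \emph{AAAI}. arXiv:1207.5536.
\item Weisz, G.; Amortila, P.; Janzer, B.; Abbasi-Yadkori, Y.; Jiang, N.; and Szepesv\'ari, C. 2021. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In \emph{COLT}. arXiv:2102.02049.
\end{list}

\end{document}
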